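# A polylogarithmic number of scheduling sinusoids determines analytic LPV models in continuous time and in invertible discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Linear Parameter-Varying (LPV) models can agree along every constant scheduling signal and still have different global behavior. We ask how far the test signals must depart from constants to exclude this. We consider models with at most $n$ states whose matrices are real-analytic in the scheduling variable. Time is either continuous, or discrete with state matrices that are nonsingular at the operating point. We prove that two such models have the same global input-output behavior if their step responses agree whenever the scheduling signal is that operating point plus $O(\log^2 n\,\log\log n)$ sinusoids. The amplitudes may be restricted to an arbitrarily small ball, and the frequencies to an arbitrary open interval. No genericity, minimality, stability or knowledge of the scheduling dependence is needed. An explicit family shows that $\Omega(\log n)$ sinusoids are necessary.

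## 1. INTRODUCTION

Local identification of LPV systems uses constant scheduling signals. Global identification asks for richly varying ones, which many plants cannot follow [2]. Constant signals are not enough in general: without structural assumptions, local models do not reveal the transformations that make their state bases coherent [3]. Alkhoury, Petreczky and Mercère [1] bounded the resulting error for frozen-minimal, quadratically stable models, and showed that it is small under slow scheduling. They illustrated this with step responses under sinusoidal scheduling.

This paper addresses the converse question. Suppose that the error vanishes along small, slow, sinusoidal perturbations of one operating point. Must it vanish along all scheduling signals, and how many sinusoids have to be present at once?

The usual way to measure a Volterra kernel of order $D$ uses $D$ simultaneous tones [6]. Two models with $n$ states can first differ at an order comparable to $n$, and at any order if the scheduling dependence is nonlinear. We show that far fewer tones suffice. For analytic models in continuous time, and in discrete time with a nonsingular state matrix at the operating point, the worst-case number lies between
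$$c\log n\qquad\text{and}\qquad C\log^2 n\,\log\log n .$$
The constants are absolute. They do not depend on the numbers of inputs, outputs or scheduling variables, or on the analytic functions in the model.

The closest result in system theory is due to Sontag, Wang and Megretski [5]. For generic continuous-time bilinear systems, they show that steps are insufficient and that a family of pulses is sufficient. Periodic scheduling is used in [4] to identify affine models. In algebraic complexity, a logarithmic number of geometric sequences is known to detect every polynomial computed by a *commutative* read-once branching program, through an equivalent generator [8]. A partial result without commutativity is in [9]. We know of no earlier polylogarithmic bound for continuous-time models or for general analytic dependence.

The proof borrows three ideas. Low rank forces logarithmic support, as in the rank-concentration arguments of [7, 8]. Resonant oscillations produce motion along Lie brackets [10, 11]. Determinants detect rational functions of low degree [9]. The new ingredient is an induction along the derived series of a Lie algebra attached to the model. In this induction, one resonant tone halves the dimension of a module, and almost all other tones are reused.

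**Outline of the paper.** Section 2 defines the models and test signals. Section 3 states the results. Section 4 gives examples, including the proof of the lower bound. Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Problem formulation

We write CT for continuous time and DT for discrete time. The operator $\mathsf Q$ is the time derivative in CT and the forward shift in DT.

**Definition 1 (Analytic LPV model).** An analytic LPV model is a system
$$\Sigma:\qquad \mathsf Qx=A(p(t))x+B(p(t))u,\qquad y=C(p(t))x,\qquad x(0)=0.$$
The scheduling signal $p$ takes values in a compact set $\mathbb P\subset\mathbb R^{n_p}$. The maps $A,B,C$ are real-analytic on a connected open set containing $\mathbb P$. In CT, $p$ is measurable and $u$ is locally integrable. The output is denoted by $Y_\Sigma(u,p)$.

Fix an interior point $\mathbf p_0$ of $\mathbb P$ and a radius $r>0$ such that the ball of radius $r$ about $\mathbf p_0$ lies in $\mathbb P$. Fix also a nonempty open interval $I\subset\mathbb R$.

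**Definition 2 (Multisine scheduling).** The class $\mathcal M_k$ consists of the signals
$$p(t)=\mathbf p_0+\sum_{j=1}^k\bigl(c_j\cos\omega_jt+s_j\sin\omega_jt\bigr)$$
with $c_j,s_j\in\mathbb R^{n_p}$, $\omega_j\in I$ and $\sum_j(\|c_j\|^2+\|s_j\|^2)^{1/2}<r$.

This class is invariant under time shifts.

**Definition 3 (Equivalences).** Two models are *$k$-tone equivalent* if $Y_\Sigma(u,p)=Y_{\hat\Sigma}(u,p)$ for every $p\in\mathcal M_k$ and every unit step $u$ in one input channel. They are *globally equivalent* if $Y_\Sigma=Y_{\hat\Sigma}$.

## 3. Main results

### 3.1 Preliminaries

In this subsection and in the Appendix, scalars are complex and matrix functions are written in terms of $q=p-\mathbf p_0$. Let $A(q)$ be analytic near $0$, and put $A_0=A(0)$. In DT, assume that $A_0$ is nonsingular. The following notation covers both time axes.

| | $z(s)$ | $E(t)$ | $\delta X$ | $\kappa$ | $\Gamma_h$ |
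|---|---|---|---|---|---|
| CT | $s$ | $e^{A_0t}$ | $A_0X-XA_0$ | identity | $\partial A/\partial q_h$ |
| DT | $e^s$ | $A_0^t$ | $A_0XA_0^{-1}$ | $\delta$ | $A^{-1}\partial A/\partial q_h$ |

Let $\Theta$ be the group generated by the eigenvalues of $A_0$, additively in CT and multiplicatively in DT.

A *tone* is a pair $(\lambda,w)\in\mathbb C\times\mathbb C^{n_p}$. A tuple $\Lambda$ of $k$ tones, with amplitudes $a=(a_1,\dots,a_k)$, defines the signal
$$q(t)=\sum_j a_jw_je^{\lambda_jt}.$$
The tuple is *nonresonant* if $z(\gamma\cdot\lambda)\notin\Theta$ for every nonzero $\gamma\in\mathbb Z^k$. Almost every tuple is nonresonant. We write $F_\gamma$ for the coefficient of $a^\gamma$ in a series $F$, and $ae^{\lambda t}$ for $(a_je^{\lambda_jt})_j$.

For nonresonant $\Lambda$, there is a unique formal series $P(a)$, with constant term the identity, such that
$$\begin{aligned}
\textstyle\sum_j\lambda_ja_j\partial_{a_j}P&=A(q(0))P-PA_0&&\text{in CT},\\
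P(ae^{\lambda})&=A(q(0))P(a)A_0^{-1}&&\text{in DT}.
\end{aligned}\tag{1}$$
Indeed, $P_\gamma$ is obtained by applying $(z(\gamma\cdot\lambda)-\delta)^{-1}$ to an expression in the coefficients at proper divisors of $a^\gamma$. The coefficients are rational in the parameters $(z(\lambda_j),w_j)$. Setting an amplitude to zero gives the series of the shorter tuple.

By uniqueness of solutions, the transition matrix from time $0$ to time $t$ has the expansion
$$\Phi(t)=P(ae^{\lambda t})E(t)P(a)^{-1}.\tag{2}$$

Let $Z(q)$ be an analytic matrix with as many rows as $A$. Let $\mathcal S(\Lambda)$ be the smallest $A_0$-invariant subspace containing the columns of all coefficients of $P^{-1}Z(q(0))$. Put
$$\mathcal S_j(\Lambda)=\sum_{\Lambda'}\mathcal S(\Lambda,\Lambda'),\qquad \mathcal S_j=\mathcal S_j(\emptyset),$$
where $\Lambda'$ runs over the $j$-tuples for which $(\Lambda,\Lambda')$ is nonresonant. By continuity, removing a null set of tuples $\Lambda'$ does not change the sum.

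**Lemma 1 (Spanning).** Let $A$ have size at most $N\ge2$, and put
$$\ell=2\lceil\log_2N\rceil,\qquad c=\ell\lceil\log_2\ell\rceil+3\ell+1,\qquad k_*=1+\ell c/2.$$
Then $\mathcal S_{k_*}$ equals the smallest subspace $\mathcal R$ that contains the columns of $Z(q)$ and is invariant under $A(q)$ for all small $q$.

The proof occupies Appendices A.1–A.5.

### 3.2 Global equivalence from few tones

**Theorem 1 (Sufficiency).** Let $\Sigma$ and $\hat\Sigma$ be analytic LPV models with at most $n$ states, on the same time axis. In DT, assume that $A(\mathbf p_0)$ and $\hat A(\mathbf p_0)$ are nonsingular. Let
$$\ell=2\lceil\log_2(2n)\rceil,\qquad k\ge\ell^2\bigl(\lceil\log_2\ell\rceil+4\bigr).$$
If the models are $k$-tone equivalent, then they are globally equivalent.

The proof is in Appendix A.6.

**Theorem 2 (Necessity).** For every $k\ge0$ and either time axis, there are two quadratically stable models with $3^{6k+4}$ states and scalar $u,y,p$ such that:

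1. their outputs agree for all inputs whenever $p$ is a constant plus $k$ sinusoids;
2. they are not globally equivalent.

The models are affine in $p$ in CT. In DT they are polynomial in $p$ and have nonsingular state matrices.

The proof is in Section 4. Thus no bound below $(\log_3n-4)/6$ can hold in Theorem 1.

### 3.3 Special cases

**Corollary 1 (One random signal separates a pair).** Let the models and $k$ be as in Theorem 1, and suppose that the models are not globally equivalent. Then their step responses differ for almost every choice of $(c_j,s_j,\omega_j)_{j\le k}$ in Definition 2.

*Proof.* By Theorem 1, some entry of the difference of the step responses, at some time, is not identically zero as a function of these parameters. This function is analytic on a connected open set, so its zero set is null. ∎

**Corollary 2 (Bilinear and state-affine systems).** Consider systems
$$\mathsf Qx=A(p)x+b(p),\qquad y=C(p)x,\qquad x(0)=0,$$
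with input $p$, analytic coefficients and at most $n$ states. In DT, assume that $A(\mathbf p_0)$ is nonsingular. If two such systems agree on $\mathcal M_k$, with $k$ as in Theorem 1, then they agree on all inputs with values in $\mathbb P$.

*Proof.* Their outputs are the step responses of LPV models with $B=b$. ∎

In particular, this holds for every continuous-time bilinear system started from rest, with no exceptional set.

### 3.4 Discussion: scope of the results

Theorem 1 needs neither the frozen minimality nor the stability assumed in [1]. It therefore covers states that no constant scheduling signal reveals. The test signals may be arbitrarily small and slow, but the conclusion holds for arbitrary jumps throughout $\mathbb P$. Analyticity cannot be replaced by smoothness, since a smooth model can be modified away from $\mathbf p_0$.

The results have three limitations.

1. They concern exact data. The discrepancy along a test signal may be very small, and no noise bound or reconstruction algorithm is given.
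2. The constants are not optimized. The bound in Theorem 1 falls below $n$ only when $n$ is in the thousands.
3. Theorem 1 does not cover DT models whose state matrix is singular at every operating point. If neither determinant vanishes identically, almost every operating point can be used.

## 4. Illustrative examples

**A pair separated by one tone.** The models
$$\dot x=-x+u,\quad y=px\qquad\text{and}\qquad \dot x=-x+pu,\quad y=x$$
have the same frozen transfer function $\mathbf p/(s+1)$. For $p=\mathbf p_0+\varepsilon\cos\omega t$, the difference of their step responses approaches a sinusoid of amplitude $\varepsilon|\omega|/\sqrt{1+\omega^2}$. The difference is small under slow scheduling, as in [1], but it is not zero.

**A pair that $k$ tones cannot separate (proof of Theorem 2).** Put $m=2k+1$ and $M=3m+1$. Choose $0<\theta_1<\dots<\theta_M$. For each $i$, consider the three states
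$$\mathsf Qf_i=z(0)f_i,\qquad \mathsf Qg_i=\theta_ig_i,\qquad \mathsf Qv_i=\theta_iv_i+pf_i,$$
started at $(1,1,0)$. Thus $f_i\equiv1$. Let $\Delta(t)$ be the determinant of the $M\times M$ matrix whose $i$th row is
$$(v_i,\theta_iv_i,\dots,\theta_i^mv_i,\quad g_i,\theta_ig_i,\dots,\theta_i^{m-1}g_i,\quad f_i,\theta_if_i,\dots,\theta_i^{m-1}f_i).$$

The determinant is linear in each triple $(f_i,g_i,v_i)$. It is therefore a linear output $C$ of the tensor product of the $M$ systems, which has $3^M=3^{6k+4}$ states. The state matrix is a Kronecker sum in CT and a nonsingular Kronecker product in DT. Take the tensor product of the initial states as $B$. The impulse response is then $\Delta$, evaluated along the shifted scheduling signal.

Suppose that $p$ is a constant plus $k$ sinusoids. Then $\chi(\mathsf Q)p=0$ for a monic polynomial $\chi$ of degree $m$. Put
$$\rho(\theta,t)=\Bigl[\frac{\chi(\theta)-\chi(\mathsf Q)}{\theta-\mathsf Q}\,p\Bigr](t).$$
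This is a polynomial in $\theta$ of degree below $m$, and $(\mathsf Q-\theta)\rho=-\chi(\theta)p$. Hence
$$\chi(\theta_i)v_i(t)-\rho(\theta_i,0)g_i(t)+\rho(\theta_i,t)f_i(t)=0\qquad\text{for all }i.$$
The columns are dependent, so $\Delta=0$.

For general $p$, consider the coefficient of $v_1\cdots v_{m+1}$ in $\Delta(t)$. It is a Vandermonde determinant times a $2m\times2m$ minor in the remaining $g_i$ and $f_i$. This minor is nonzero for large $t$, because the term of its Laplace expansion containing the $m$ fastest growing $g_i$ dominates. For large $t$, the map $p\mapsto(v_i(t))_i$ is linear and onto. Its image therefore has interior even when $p$ is confined to an interval. Hence $\Delta\not\equiv0$.

Finally, subtract a large multiple of the identity from $A$ in CT, or multiply $A$ by a small positive number in DT. This gives quadratic stability and multiplies the impulse response by a nonzero function of time. Compare the resulting model with the same model having $C=0$. ∎

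## 5. CONCLUSIONS

For analytic LPV models in continuous time, and in discrete time with nonsingular state matrices at the operating point, global equivalence can be tested with polylogarithmically many scheduling sinusoids. A logarithmic number is necessary. The gap between $\log n$ and $\log^2n\log\log n$ remains open, as does the singular discrete-time case with general analytic dependence.

## Appendix A. Proofs

Throughout, a rational function of tones means a rational function of their parameters $(z(\lambda_j),w_j)$. We use the following consequence of nonresonance:

**(I)** If a finite sum $\sum_\gamma e^{(\gamma\cdot\lambda)t}\,\eta_\gamma E(t)^{\pm1}v_\gamma$ vanishes for all $t>0$, then each summand vanishes.

This holds because different $\gamma$ contribute different exponentials.

### A.1 Reusing tones

**Lemma 2.** Let $F(\Lambda,\Lambda')=\sum_{i=1}^W f_i(\Lambda)g_i(\Lambda')$ be nonzero, where $f_i,g_i$ are rational functions of $k$ tones. Then $F$ remains nonzero after identifying corresponding tones of $\Lambda$ and $\Lambda'$ at all but at most $\log_2W$ positions.

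*Proof.* Regard $F$ as a matrix of values, with rows indexed by $\Lambda$ and columns by $\Lambda'$. Its rank is at most $W$. We use induction on $k$, the case $k=0$ being trivial. Let $F_{u,u'}$ be the block obtained by fixing the last tones to $u$ and $u'$.

If $F_{u,u}\ne0$ for generic $u$, apply the induction hypothesis to such a block and identify the last tones.

Otherwise $F_{u,u}$ vanishes identically in $u$. For generic $(u,u')$, both $F_{u,u'}$ and $F_{u',u}$ are nonzero. They are the diagonal blocks of a block-diagonal submatrix of $F$, so one of them has rank at most $W/2$. Apply the induction hypothesis to that block and leave the last tones independent. ∎

**Lemma 3.** Let $F_1,\dots,F_j$ be rational matrix functions of $k$ tones, with at most $2^\ell$ rows and columns. Suppose that $F_1(\Lambda_1)\cdots F_j(\Lambda_j)\ne0$ for independent tuples of variables. Then the product remains nonzero for suitable ordered subtuples $\Lambda_i$ of one tuple of $k+\ell\lceil\log_2j\rceil$ variables.

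*Proof.* The case $j=1$ is trivial. Otherwise split the product into halves $G$ and $H$, each with at most $\lceil j/2\rceil$ factors.

Fix a value $H^0$ of $H$ with $GH^0\ne0$. Absorb $H^0$ into the last factor and apply the induction hypothesis. This makes $G$ a function of a tuple $\Lambda$ of $k'=k+\ell(\lceil\log_2j\rceil-1)$ tones, with $G(\Lambda)H^0\ne0$. Next fix a value $G^0$ of this function with $G^0H\ne0$, and treat $H$ in the same way.

We obtain $G(\Lambda)H(\Lambda')\ne0$, with two independent $k'$-tuples. Apply Lemma 2 to a nonzero entry. At most $k'+\ell$ tones remain. ∎

### A.2 Reduction of Lemma 1 to a graded system

Consider products of Taylor coefficients of $A$, including $A_0$, applied to a Taylor coefficient of $Z$. Let $\mathcal R^{(m)}$ be the span of the columns of those products whose total degree is at most $m$. These spaces increase to $\mathcal R$.

A coefficient of $A$ of degree $i$ maps $\mathcal R^{(m)}$ into $\mathcal R^{(m+i)}$. Hence $A$ and $Z$ induce polynomial functions $\bar A$ and $\bar Z$ on $\bigoplus_m\mathcal R^{(m)}/\mathcal R^{(m-1)}$. This space is generated by the coefficients of $\bar Z$ under those of $\bar A$. We keep the group $\Theta$, which contains the eigenvalues of $\bar A_0$.

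By the recursion (1), $(P^{-1}Z)_\gamma$ has columns in $\mathcal R^{(|\gamma|)}$, and its class is $(\bar P^{-1}\bar Z)_\gamma$. Thus Lemma 1 for the induced system implies Lemma 1 for the original system, by induction on $m$.

We may therefore assume that the state space is graded and equals $\mathcal R$, and that:

- a Taylor coefficient of $A$ of degree $i$ raises degrees by $i$;
- a Taylor coefficient of $Z$ of degree $i$ lies in degree $i$.

Now $P$ and $P^{-1}$ are polynomials in the amplitudes, so the amplitudes may be given numerical values.

### A.3 The Lie algebra

Let $\mathfrak g$ be the Lie algebra generated by the Taylor coefficients of the $\Gamma_h$ and their iterates under $\delta$. It is $\delta$-invariant, graded in positive degrees, and has dimension at most $N^2\le2^\ell$. Its derived series is
$$\mathfrak g^{(0)}=\mathfrak g,\qquad \mathfrak g^{(d+1)}=[\mathfrak g^{(d)},\mathfrak g^{(d)}].$$
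The state space has at most $N$ distinct degrees, and $\mathfrak g^{(d)}$ advances by at least $2^d$ places in their ordered list. Hence $\mathfrak g^{(\ell/2)}=0$.

Put $\tilde\Gamma_h=P^{-1}\Gamma_h(q(0))P$. Its coefficient $\tilde\Gamma_{h,\gamma}$ has degree $|\gamma|+1$. Differentiating (1) gives
$$(P^{-1}\partial_{a_j}P)_\gamma=\bigl(z(\lambda_j+\gamma\cdot\lambda)-\delta\bigr)^{-1}\kappa\sum_hw_{j,h}\tilde\Gamma_{h,\gamma}.\tag{3}$$

By induction on degree, all coefficients of $\log P$ and $\tilde\Gamma_h$ lie in $\mathfrak g$. Indeed, if this holds for $\log P$ through degree $m$ in $a$, then it holds for $\tilde\Gamma_h$ through degree $m$. Equation (3) then gives it for $\log P$ through degree $m+1$.

Let $\mathcal D(\Lambda)\subset\mathfrak g$ be the $\delta$-invariant span of all $\tilde\Gamma_{h,\gamma}$. Define $\mathcal D_j(\Lambda)$ and $\mathcal D_j$ as for $\mathcal S$. All these spaces are graded.

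**Lemma 4.**

(a) $\mathcal D_1+[\mathfrak g,\mathfrak g]=\mathfrak g$.

(b) $[\mathcal D_\ell(\Lambda),\mathcal D_\ell(\Lambda)]\subset\mathcal D_{2\ell+1}(\Lambda)$ for every nonresonant $\Lambda$.

(c) If $\mathcal D_K+\mathfrak g^{(d)}=\mathfrak g$, then $\mathcal D_\ell(\Lambda)+\mathfrak g^{(d)}=\mathfrak g$ for almost every $K$-tuple $\Lambda$.

*Proof.* (a) For one tone, $\tilde\Gamma_h\equiv\Gamma_h(aw)$ modulo $[\mathfrak g,\mathfrak g]$, and $w$ is arbitrary.

(b) It suffices to prove $[\mathcal D(\Lambda),\mathcal D(\Lambda)]\subset\mathcal D_1(\Lambda)$, and to apply this to extensions of $\Lambda$ by $2\ell$ tones.

Add a tone with frequency $\nu$, amplitude $b$, and direction the $h$th unit vector. At $b=0$, equation (3) gives
$$\partial_b\tilde\Gamma_i=P^{-1}(\partial_{q_h}\Gamma_i)P+\sum_\gamma a^\gamma\Bigl[\tilde\Gamma_i,\bigl(z(\nu+\gamma\cdot\lambda)-\delta\bigr)^{-1}\kappa\tilde\Gamma_{h,\gamma}\Bigr].$$
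Apply a covector that annihilates $\mathcal D_1(\Lambda)$. The left side vanishes, and the first term on the right is independent of $\nu$. The other terms are strictly proper rational functions of $z(\nu)$, with disjoint sets of poles for different $\gamma$. Each therefore vanishes.

Expanding the resolvent at infinity gives $[\tilde\Gamma_{i,\beta},\mathcal D(\Lambda)]\subset\mathcal D_1(\Lambda)$. The same inclusion holds for the $\delta$-iterates of $\tilde\Gamma_{i,\beta}$, because $\delta$ is a derivation or an automorphism preserving both spaces.

(c) Work over the field of rational functions of $\Lambda$. Consider the span of $\mathfrak g^{(d)}$ and the generators of $\mathcal D(\Lambda,\Lambda')$, as $\Lambda'$ runs over numerical nonresonant $\ell$-tuples. If this span is all of $\mathfrak g$, a nonzero determinant proves the assertion.

Otherwise, a nonzero rational covector $\eta(\Lambda)$ annihilates the span. By hypothesis, some generator $X=\delta^i\tilde\Gamma_{h,\gamma}$ satisfies $\eta(\Lambda)X(\Lambda'')\ne0$, where $\Lambda''$ is an independent $K$-tuple. By Lemma 2, this remains true when $\Lambda''$ shares all but $\ell$ tones with $\Lambda$. But then $X(\Lambda'')$ belongs to $\mathcal D_\ell(\Lambda)$, a contradiction. ∎

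### A.4 One resonant tone

We treat two representations together.

- **(R1)** $V$ is the state space, and $\delta$ acts as $A_0$. The source $Z$ is as before.
- **(R2)** $V=\mathfrak g/\mathfrak g^{(d+1)}$, with the adjoint action. The matrices $P,E,\Phi$ act by conjugation, and the source $Z$ is the family $(\Gamma_h)$. Here $\mathcal S(\Lambda)$ denotes the image of $\mathcal D(\Lambda)$.

In both cases, (2) shows that the vectors
$$P(a)^{-1}\Phi(t)^{-1}Z(q(t))=\sum_\gamma a^\gamma e^{(\gamma\cdot\lambda)t}E(t)^{-1}(P^{-1}Z)_\gamma\tag{4}$$
belong to $\mathcal S(\Lambda)$. Here $Z$ is read one column or member at a time. By (I), these vectors span $\mathcal S(\Lambda)$ when all amplitudes equal $1$.

Let $\mathfrak a\subset V$ be a graded subspace invariant under $\mathfrak g$ and $\delta$. Operators act on its covectors from the right. For a homogeneous $\eta\in\mathfrak a^*$, let $M(\eta)$ be the smallest space of covectors containing $\eta$ and invariant under $\mathfrak g$ and $\delta$. Its annihilator
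$$\mathfrak i(\eta)=\{X\in\mathfrak g:M(\eta)X=0\}$$
is a graded, $\delta$-invariant ideal.

Let $\Pi_\theta$ be the spectral projection of $\delta$ on $\mathfrak g$ at an eigenvalue $\theta$. Call an element
$$Y=(\delta-\theta)^\sigma\Pi_\theta\tilde\Gamma_{h,\gamma}(\Lambda),\qquad \sigma\ge0,$$
*admissible* for $\eta$ if $\mathfrak i(\eta)$ contains $(\delta-\theta)Y$ and all elements of degree greater than $|\gamma|+1$. Such a $Y$ is central modulo $\mathfrak i(\eta)$.

**Lemma 5.** Let $\Lambda$ be nonresonant, with $\mathcal S_j(\Lambda)+\mathfrak a=V$. Suppose that $\eta$ annihilates $\mathcal S_{j+1}(\Lambda)\cap\mathfrak a$ and that $Y$ is admissible for $\eta$ at $\Lambda$. Then $\eta Y^m$ annihilates $\mathcal S_j(\Lambda)\cap\mathfrak a$ for every $m\ge0$.

*Proof.* Give the tones of $\Lambda$ amplitude $1$, and denote the resulting value of $P$ by $P^0$. Choose $\nu_0$ with $z(\nu_0+\gamma\cdot\lambda)=\theta$. Add a tone with frequency $\nu$ near $\nu_0$, direction the $h$th unit vector, and amplitude
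$$b=s\varepsilon^{\sigma+1},\qquad \varepsilon=z(\nu+\gamma\cdot\lambda)-\theta.$$
Here $s$ is any fixed scalar. Denote the new value of $P$ by $P^\varepsilon$. We let $\varepsilon\to0$, avoiding the countably many values at which a tuple used below is resonant.

*Step 1: the limit on $M(\eta)$.* By nonresonance of $\Lambda$, the recursion for the monomial $a^\beta b^i$ can have a singular resolvent at $\nu_0$ only if $\beta=i\gamma$ and $i\ge1$. Hence, among coefficients of $P$ of degree at most $|\gamma|+1$, only that of $a^\gamma b$ can have a pole there. The same holds for $\log P$, whose coefficients of higher degree lie in $\mathfrak i(\eta)$.

At $a^\gamma b$, the coefficients of $P$ and $\log P$ have the same polar part. By (3), it is the polar part of
$$(\theta+\varepsilon-\delta)^{-1}\kappa\tilde\Gamma_{h,\gamma}.$$
Modulo $\mathfrak i(\eta)$, this expression is $\kappa_\theta Y\varepsilon^{-\sigma-1}+O(\varepsilon^{-\sigma})$. Here $\kappa_\theta=1$ in CT and $\kappa_\theta=\theta\ne0$ in DT. Therefore
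$$\log P^\varepsilon\longrightarrow\log P^0+s\kappa_\theta Y\pmod{\mathfrak i(\eta)}.$$
Since $Y$ is central modulo this ideal, we obtain, as covectors on $\mathfrak a$,
$$\eta(P^\varepsilon)^{-1}\longrightarrow\eta e^{-s\kappa_\theta Y}(P^0)^{-1}.\tag{5}$$

*Step 2: approximation of vectors.* We claim that for every $v\in\mathcal S_j(\Lambda)$, there are $v_\varepsilon\in\mathcal S_{j+1}(\Lambda)$ such that
$$P^\varepsilon v_\varepsilon\longrightarrow P^0v.\tag{6}$$
By linearity, take $v$ to be a vector (4) for a nonresonant tuple $(\Lambda,\Lambda')$, with all amplitudes $1$. Let $v_\varepsilon$ be the corresponding vector after adding the new tone. Then
$$P^\varepsilon v_\varepsilon=T^{-1}\Phi(t)^{-1}Z(q(t)),\qquad T=P_{\Lambda,\nu,\Lambda'}\,P_{\Lambda,\nu}^{-1},$$
where the subscripts indicate the tones present. The factor $\Phi(t)^{-1}Z(q(t))$ is continuous in all amplitudes and frequencies, including at resonance.

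It remains to show that $T$ has no pole at $\nu_0$. Let $q_1$ and $q_2$ be the signal values at time $0$ with and without the tones $\Lambda'$. By (1), $T$ satisfies the equation obtained from (1) by replacing its right side with
$$A(q_1)T-TA(q_2)\quad\text{in CT},\qquad A(q_1)TA(q_2)^{-1}\quad\text{in DT}.$$
Moreover, $T$ is the identity when the amplitudes of $\Lambda'$ vanish. Its recursion therefore uses resolvents only at frequencies
$$i\nu+\beta\cdot\lambda+\beta'\cdot\lambda',\qquad \beta'\ne0.$$
These are regular at $\nu_0$, because $z((\beta-i\gamma)\cdot\lambda+\beta'\cdot\lambda')\notin\Theta$. Since $b\to0$, we get $T\to P_{\Lambda,\Lambda'}(P^0)^{-1}$. This proves (6).

*Step 3: intersection with $\mathfrak a$.* Let $v\in\mathcal S_j(\Lambda)\cap\mathfrak a$. Choose vectors $v^i\in\mathcal S_j(\Lambda)$ whose classes form a basis of $V/\mathfrak a$. Apply (6) to $v$ and to each $v^i$. The vectors $P^\varepsilon v^i_\varepsilon$ converge to a basis modulo $\mathfrak a$. Hence there are scalars $x_i(\varepsilon)\to0$ such that
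$$u_\varepsilon=P^\varepsilon\Bigl(v_\varepsilon-\sum_ix_i(\varepsilon)v^i_\varepsilon\Bigr)\in\mathfrak a,\qquad u_\varepsilon\to P^0v.$$
The vector $(P^\varepsilon)^{-1}u_\varepsilon$ lies in $\mathcal S_{j+1}(\Lambda)\cap\mathfrak a$, so $\eta$ annihilates it. By (5), $\eta e^{-s\kappa_\theta Y}v=0$. This holds for all $s$, and comparison of powers of $s$ completes the proof. ∎

### A.5 Proof of Lemma 1

We first combine the preceding lemmas.

**Lemma 6.** Suppose that $\mathcal D_k+\mathfrak g^{(d)}=\mathfrak g$ and that $\mathfrak g^{(d)}$ acts trivially on $\mathfrak a$. Put $K=k+\ell\lceil\log_2\ell\rceil$, and suppose that
$$\mathcal S_\ell(\Lambda)+\mathfrak a=V\tag{7}$$
for almost every $K$-tuple $\Lambda$. If $\mathfrak a\not\subset\mathcal S_{k+c}$, then there are a nonresonant $K$-tuple satisfying (7) and a nonzero $\eta\in\mathfrak a^*$ such that
$$\eta\mathfrak g=0,\qquad \eta\bigl(\mathcal S_{2\ell+1}(\Lambda)\cap\mathfrak a\bigr)=0.\tag{8}$$

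*Proof.* Choose a nonzero homogeneous $\eta_0\in\mathfrak a^*$ that annihilates $\mathcal S_{k+c}\cap\mathfrak a$. We construct
$$\eta_i=\eta_{i-1}Y_i^{m_i},$$
where $Y_i$ depends rationally on a fresh $k$-tuple of variables $\Lambda_i$. During this construction, linear algebra is over the field of rational functions in the tuples introduced so far.

Suppose that $\eta_{i-1}\mathfrak g\ne0$. Write $M=M(\eta_{i-1})$ and $\mathfrak i=\mathfrak i(\eta_{i-1})$. Let $\tau$ be the highest degree in which $\mathfrak g/\mathfrak i$ is nonzero. The ideal $\mathfrak i$ is $\delta$-invariant and contains $\mathfrak g^{(d)}$. By hypothesis, some coefficient $\tilde\Gamma_{h,\gamma}(\Lambda_i)$ of degree $\tau$ lies outside it. Choose $\theta$, and then the largest $\sigma$, such that
$$Y_i=(\delta-\theta)^\sigma\Pi_\theta\tilde\Gamma_{h,\gamma}(\Lambda_i)\notin\mathfrak i.$$
This element is admissible.

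On $M$, the operator $Y_i$ commutes with $\mathfrak g$. Modulo $\mathfrak i$, it is also an eigenvector of $\delta$. Consequently,
$$M(\eta_{i-1}Y_i^m)=MY_i^m\qquad(m\ge0).$$
In particular, $\eta_{i-1}Y_i\ne0$. Let $m_i\ge1$ be maximal with $\eta_{i-1}Y_i^{m_i}\ne0$; it exists because $Y_i$ is nilpotent. The image of $Y_i^{m_i}$ on $M$ lies in its kernel, so
$$\dim M(\eta_i)\le\tfrac12\dim M(\eta_{i-1}).$$
The construction therefore stops after $j\le\ell$ steps, with $\eta_j\ne0$ and $\eta_j\mathfrak g=0$.

If $j\ge1$, apply Lemma 3 to $\eta_0Y_1^{m_1}\cdots Y_j^{m_j}$. All the $\Lambda_i$ can be taken inside one $K$-tuple $\Lambda$, with this product still nonzero. Admissibility and the condition $\eta_j\mathfrak g=0$ are rational identities, so they survive the substitution. No denominator vanishes identically, since each involves a single $\Lambda_i$, whose tones remain distinct variables.

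Choose a numerical nonresonant value of $\Lambda$ for which $\eta_j\ne0$ and (7) holds. Since $K+3\ell+1=k+c$, the covector $\eta_0$ annihilates $\mathcal S_{3\ell+1}(\Lambda)\cap\mathfrak a$. Apply Lemma 5 successively to $Y_1,\dots,Y_j$. Each application lowers the index by one, and (7) supplies its spanning hypothesis. Thus $\eta=\eta_j$ satisfies (8). ∎

*Step 1: the Lie algebra is spanned.* We prove by induction that
$$\mathcal D_{k_d}+\mathfrak g^{(d)}=\mathfrak g,\qquad k_d=1+(d-1)c.\tag{9}$$
For $d=1$, this is Lemma 4(a).

Assume (9). Use (R2), with $\mathfrak a=\mathfrak g^{(d)}/\mathfrak g^{(d+1)}$. The ideal $\mathfrak g^{(d)}$ acts trivially on $\mathfrak a$, and Lemma 4(c) gives (7). If (9) fails for $d+1$, then $\mathfrak a\not\subset\mathcal S_{k_d+c}$. Take $\Lambda$ and $\eta$ from Lemma 6, and put
$$\mathfrak s=\mathcal S_\ell(\Lambda)+\ker\eta.$$
By (8), $\mathfrak s\cap\mathfrak a=\ker\eta$, so $\mathfrak s\ne V$.

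We claim that $\mathfrak s$ is a subalgebra. First, $[V,\mathfrak a]\subset\ker\eta$ by (8). Next let $X,X'\in\mathcal S_\ell(\Lambda)$. By (7), there is $X''\in\mathcal S_\ell(\Lambda)$ with $[X,X']-X''\in\mathfrak a$. By Lemma 4(b), this difference also lies in $\mathcal S_{2\ell+1}(\Lambda)$. It therefore lies in $\ker\eta$, proving the claim.

Finally, $\mathfrak s+[V,V]=V$ by (7), since $d\ge1$. A subalgebra of a nilpotent Lie algebra with this property is the whole algebra. This contradiction proves (9).

*Step 2: the state space is spanned.* Take $d=\ell/2$, so that $\mathfrak g^{(d)}=0$ and $k_d+c=k_*$. Use (R1), with $\mathfrak a=V$. If $\mathcal S_{k_*}\ne V$, Lemma 6 gives a nonzero covector that annihilates $\mathcal S_1+\mathfrak gV$.

This subspace contains every Taylor coefficient of $Z$, because $P^{-1}Z\equiv Z$ modulo $\mathfrak gV$ and the direction of a tone is arbitrary. It is $A_0$-invariant. Moreover, $(A(q)-A_0)V\subset\mathfrak gV$: this follows degree by degree from $\partial_{q_h}A=\Gamma_h$ in CT and $\partial_{q_h}A=A\Gamma_h$ in DT. Hence the subspace contains $\mathcal R=V$, a contradiction. ∎

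### A.6 Proof of Theorem 1

Form the difference model, with state matrix $\operatorname{diag}(A,\hat A)$, stacked input matrices, and output matrix $(C,-\hat C)$. Denote its matrices again by $A,B,C$, and take $N=2n$ in Lemma 1. Since $\ell\ge2$,
$$2k_*=2+\ell c\le\ell^2(\lceil\log_2\ell\rceil+4)\le k.$$
We may set surplus amplitudes to zero and work with $2k_*$ tones. In DT, decrease $r$ if necessary so that $A$ is nonsingular on the ball.

The step responses of the difference model vanish on $\mathcal M_k$. Since this class is shift invariant, the responses to steps applied at later times also vanish. Differentiating with respect to the starting time in CT, or taking a difference in DT, gives
$$C(q(t))\Phi(t)Z(q(0))=0\qquad(t>0).\tag{10}$$
Here $Z=B$ in CT and $Z=A^{-1}B$ in DT.

For fixed $t$, the Taylor coefficients of (10) in $(c_j,s_j)$ are entire functions of the frequencies. They vanish when all frequencies lie in $I$, so they vanish for all complex frequencies. Substitute
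$$c_j=a_jw_j,\qquad s_j=\mathrm i\,a_jw_j,\qquad \omega_j=-\mathrm i\lambda_j.$$
Then (10) holds as a formal series for every tuple of $2k_*$ complex tones. For a nonresonant tuple, (2) and (I) give
$$(CP)_\gamma\,E(t)\,(P^{-1}Z)_\beta=0\qquad\text{for all }\gamma,\beta\text{ and }t>0.$$

Take $\gamma$ supported on the first $k_*$ tones and $\beta$ on the remaining $k_*$. These two groups can be varied independently. By Lemma 1, every row of $(CP)_\gamma$ annihilates $\mathcal R$.

Apply Lemma 1 also to the dual system, with state matrix $-A^\top$ in CT or $A^{-\top}$ in DT, and source $C^\top$. Its series is $P^{-\top}$. The lemma shows that the rows of $C(q)$ lie in the span of the rows of the $(CP)_\gamma$ and their iterates under $A_0$. Since $\mathcal R$ is $A_0$-invariant, $C(q)\mathcal R=0$.

We have proved, for $\mathbf p$ near $\mathbf p_0$, that
$$\operatorname{im}B(\mathbf p)\subset\mathcal R,\qquad A(\mathbf p)\mathcal R\subset\mathcal R,\qquad C(\mathbf p)\mathcal R=0.$$
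By analyticity, these relations hold throughout $\mathbb P$. Every trajectory of the difference model from the zero state therefore remains in $\mathcal R$ and has zero output. Hence $Y_\Sigma=Y_{\hat\Sigma}$. ∎
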